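\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ext}{ext}

\begin{document}

\title{\bf Time-varying bang-bang property for heat equations with convex control constraints: normal actuators and the Gevrey threshold $N/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the latest time at which a control can be switched on so that a heat equation, with a bounded potential on a smooth bounded domain of $\R^N$, reaches a closed target at a fixed final time. The control ranges over a uniformly bounded measurable family of closed convex sets $K(t)$, which may have flat faces or finite dimension. Under a quantitative normality condition, every optimal control takes its values at extreme points of $K(t)$, and it is unique if the target is convex. The condition holds for the constraint $\|u(t)\|\le M(t)$ of Chen, Wang and Yang. For any given family $K(t)$, it holds almost surely after a Gaussian perturbation of the actuator that is Gevrey of order $\sigma\ge1$ in time, provided $\sigma>N/2$. This includes a single scalar control in every dimension. The threshold is exact: for the free heat equation with finitely many controls in the unit ball and an actuator of Gevrey order $1\le\sigma\le N/2$, the perturbed system almost surely has a point target for which the bang-bang property fails.
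\end{abstract}

\medskip
\noindent{\bf Keywords:} Heat equation, bang-bang property, time-varying constraint, normality, scalar control, Gevrey class

\medskip
\noindent{\bf AMS subject classification:} 35K05, 49J20, 49J30, 93B05

\section{Introduction}

Fix a finite horizon $T>0$, a bounded connected open set $\Omega\subset\R^N$ of class $C^\infty$, a nonempty open set $\omega\subset\Omega$ and a potential $a\in L^\infty(\Omega\times(0,T))$. We are concerned with the system
\begin{equation}\label{sys}
\begin{cases}
\partial_t y-\Delta y+a(x,t)y=\chi_\omega\chi_{(\tau,T)}F(t)u(t), &\text{in }\Omega\times(0,T),\\
y=0, &\text{on }\partial\Omega\times(0,T),\\
y(\cdot,0)=y_0\in L^2(\Omega).
\end{cases}
\end{equation}
The control $u(t)$ lies in a separable Hilbert space $V\neq\{0\}$. The \emph{actuator} $F:[0,T]\to\mathcal L(V,L^2(\Omega))$ is bounded and strongly Borel measurable. The usual internal control corresponds to $V=L^2(\Omega)$ and $F=I$, and a scalar control to $V=\R$. If $S(t,s)$ is the evolution operator of the uncontrolled equation, the final state is
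\[
y(T;\tau,u)=S(T,0)y_0+\int_\tau^T S(T,t)\chi_\omega F(t)u(t)\,dt .
\]

All spaces are real. We write $\|\cdot\|$, $\ip{\cdot}{\cdot}$ and $\bar B(0,r)$ for norms, inner products and closed balls, in both $V$ and $L^2(\Omega)$, and $|E|$ for Lebesgue measure. We put $a_0=\|a\|_\infty$ and fix a finite or countable orthonormal basis $(v_i)_{i\ge1}$ of $V$. The Dirichlet eigenvalues of $-\Delta$ are $\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $e_k$. By Weyl's law, $\lambda_k$ is comparable to $k^{2/N}$.

A \emph{constraint} is a family of nonempty closed convex sets $K(t)\subset\bar B(0,M_0)\subset V$, $t\in[0,T]$. We require it to be measurable, in the sense that there are Borel maps $k_n:[0,T]\to V$ with $K(t)=\overline{\{k_n(t):n\ge1\}}$ for every $t$. The admissible controls form the set
\[
\cU_K=\{u\in L^\infty(0,T;V)\mid u(t)\in K(t)\text{ for a.e. }t\}.
\]
For a closed target $Q\subset L^2(\Omega)$, the optimal time is
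\begin{equation}\label{prob}
\tau^*=\sup\{\tau\in[0,T]\mid y(T;\tau,u)\in Q\text{ for some }u\in\cU_K\}.
\end{equation}
A control $u^*\in\cU_K$ is \emph{optimal} if $y(T;\tau^*,u^*)\in Q$. To exclude trivial cases we assume that
\begin{equation}\label{feas}
S(T,0)y_0\notin Q\quad\text{and the set in \eqref{prob} is not empty.}
\end{equation}
Let $\ext K(t)$ be the set of extreme points of $K(t)$. Our question is the following.
\[
\text{\em For which $F$ and $K$ do optimal controls lie in $\ext K(t)$, whatever the target?}
\]

For $a=0$, $F=I$ and a fixed ball as constraint, G.~Wang \cite{Wang08} derived the bang-bang property of minimal time controls from null controllability on measurable sets of times. This way of arguing goes back to Mizel and Seidman \cite{MS}. Potentials were treated in \cite{PW,PWZ}, and pointwise bounds in \cite{AEWZ,KW}. Chen, Wang and Yang \cite[Theorem 1.1]{CWY} let the bound depend on time. They took $a=0$, $F=I$, $K(t)=\bar B(0,M(t))$ with $M$ bounded and positive, and $Q=\bar B(0,\varepsilon)$ with $\varepsilon>0$. Their theorem says that the optimal control exists, is unique, and satisfies
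\[
\|u^*(t)\|=M(t)\quad\text{for a.e. }t\in(\tau^*,T).
\]
Time-varying bounds with the target $\{0\}$ were later studied in \cite{YGGY}. Recently M.~Wang and C.~Zhang \cite{WZ} proved observability from every space-time set of positive measure for bounded potentials, which is the estimate needed for pointwise bounds in \eqref{sys}.

For point targets in dimension $N\ge2$, these arguments use the fact that a control which is not bang-bang can be varied in infinitely many spatial directions. In a general convex set, a point that is not extreme may be free to move along only one line, and that line depends on the unknown control. This is a real obstruction. Take $a=0$, $V=\R$, $K(t)=[-1,1]$ and $F(t)u=ug$ with a fixed profile $g$. Suppose that $N\ge2$, the spectrum is simple, and $\ip{\chi_\omega g}{e_k}\ne0$ for all $k$. Since $\sum1/\lambda_k=\infty$, M\"untz's theorem shows that the final state determines the control. Hence the constant control $1/2$ is optimal for the point that it reaches.

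We shall see that time dependence of the actuator can remove this obstruction. Our hypothesis is a quantitative form of the normality condition of finite-dimensional control theory \cite{HL}. For $\xi\in V$ and $\gamma>0$, define the support function, the cap of depth $\gamma$, and the width of this cap in the direction $v_i$:
\begin{gather*}
h(t,\xi)=\sup_{u\in K(t)}\ip{u}{\xi},\qquad
K(t,\xi,\gamma)=\{u\in K(t)\mid \ip{u}{\xi}>h(t,\xi)-\gamma\},\\
W_i(t,\xi,\gamma)=\sup\{\ip{u-u'}{v_i}\mid u,u'\in K(t,\xi,\gamma)\}.
\end{gather*}
Both suprema may be restricted to the points $k_n(t)$, so $h$ and $W_i$ are Borel functions. An \emph{adjoint state} is a function $\varphi(t)=S(T,t)^*\eta$ with $0\ne\eta\in L^2(\Omega)$. By backward uniqueness \cite{BT}, $\varphi(t)\neq0$ for all $t$. We set
\[
\xi_\varphi(t)=F(t)^*\chi_\omega\frac{\varphi(t)}{\|\varphi(t)\|}.
\]
The pair $(F,K)$ is called \emph{normal} if there are $\alpha>0$ and $\beta\in(0,2)$ with the following property. For each $i$ and each $\delta>0$, and for all sufficiently large integers $R$,
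\begin{equation}\label{normal}
\big|\{t\in(0,b)\mid W_i(t,\xi_\varphi(t),e^{-R^\beta})>\delta\}\big|\le R^{-\alpha}
\end{equation}
whenever $b\in(0,T)$ and $\varphi$ is an adjoint state with $\|\nabla\varphi\|\le R\|\varphi\|$ on $[0,b]$. Thus an adjoint state of moderate frequency must cut a narrow cap from $K(t)$ at most times. Here is the first main result.

\begin{theorem}\label{T1}
{\rm(i)} Let $(F,K)$ be normal, and let $y_0$ and the closed set $Q$ satisfy \eqref{feas}. Then $\tau^*<T$, an optimal control exists, and every optimal control satisfies
\begin{equation}\label{bb}
u^*(t)\in\ext K(t)\quad\text{for a.e. }t\in(\tau^*,T).
\end{equation}
If $Q$ is convex, the optimal control is unique on $(\tau^*,T)$.

{\rm(ii)} If $(F,K)$ is normal, then so is $(F,MK)$ for every bounded Borel function $M(\cdot)\ge0$. For $V=L^2(\Omega)$, the pair $(I,\bar B(0,1))$ is normal.
\end{theorem}

This contains the theorem of \cite{CWY}. Pointwise bounds are also normal (Remark \ref{rem}). For these two kinds of constraint, \eqref{bb} can be obtained from the known observability inequalities as well. The gain lies in the second main result: \emph{every} constraint becomes normal after a small smooth perturbation of the actuator.

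Let $\sigma\ge1$. An actuator is \emph{Gevrey of order $\sigma$} if it is smooth in operator norm and $\sup_t\|F^{(j)}(t)\|\le A^{j+1}(j!)^\sigma$ for some $A$ and all $j\ge0$. Let $g_{ikm}$ be independent standard Gaussian variables, and put $w_m(t)=\cos(2\pi mt/T)+\sin(2\pi mt/T)$. Define a random actuator by
\begin{equation}\label{G}
G_\sigma(t)v_i=2^{-i}\sum_{k\ge1}\sum_{m\in\mathbb Z}k^{-2}e^{-|m|^{1/\sigma}}g_{ikm}\,w_m(t)\,e_k .
\end{equation}

\begin{theorem}\label{T2}
Let $\sigma\ge1$. Almost surely, $G_\sigma$ is Gevrey of order $\sigma$. Fix an actuator $F_0$, a constraint $K$ and a number $\rho>0$, and put $F=F_0+\rho G_\sigma$.

{\rm(i)} If $\sigma>N/2$, then $(F,K)$ is almost surely normal. On this event, the conclusions of Theorem \ref{T1}{\rm(i)} hold for every constraint $MK$ with $M\ge0$ bounded and Borel, and for all $y_0$ and closed $Q$ satisfying \eqref{feas}.

{\rm(ii)} Let $\sigma\le N/2$, $a=0$, $\dim V<\infty$ and $K(t)=\bar B(0,1)$, and let $F_0$ be Gevrey of order $\sigma$. Then, almost surely, for every $y_0$ there is a one-point target which satisfies \eqref{feas} and has an optimal control with $\|u^*(t)\|\le1/2$ a.e. Moreover, no actuator of Gevrey order $\sigma$ forms a normal pair with this $K$.
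\end{theorem}

For example, take $V=\R$. In any dimension, part (i) gives actuators, smooth in time, for which the optimal controls subject to $|u(t)|\le M(t)$ take only the values $\pm M(t)$, whatever $M$, $y_0$ and $Q$ are. If the sets $K(t)$ are polytopes, optimal controls stay at the vertices. The exceptional event in (i) may depend on $a$, $F_0$, $K$ and $\rho$. The M\"untz example shows that the perturbation cannot be omitted.

Moving sensors and actuators of low dimension have been used before to obtain observability or unique continuation; see Khapalov \cite{Kh} and Castro and Zuazua \cite{CZ}. As far as we know, the bang-bang statement in Theorem \ref{T2}(i) and the threshold $N/2$ are new.

Section 2 contains the proof of Theorem \ref{T1}, and Section 3 that of Theorem \ref{T2}.

\section{Proof of Theorem \ref{T1}}

We recall two facts about an adjoint state $\varphi$. It solves $\varphi'=-\Delta\varphi+a\varphi$, and its frequency $\cN=\|\nabla\varphi\|^2/\|\varphi\|^2$ is locally absolutely continuous on $[0,T)$. The first fact is the classical pair of inequalities (see \cite{BT})
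\begin{equation}\label{freq}
\Big|\frac{d}{dt}\log\|\varphi\|-\cN\Big|\le a_0,\qquad \cN'\ge-\frac{a_0^2}{2}.
\end{equation}
The former comes from the energy identity. For the latter, put $z=-\Delta\varphi-\cN\varphi$. Then $z\perp\varphi$, and
$\frac12\|\varphi\|^2\cN'=\ip{\varphi'}{z}=\|z\|^2+\ip{a\varphi}{z}\ge-\frac14a_0^2\|\varphi\|^2$.

The second fact is the interpolation inequality of Phung, Wang and Zhang \cite{PWZ}; see also \cite[Proposition 2.2]{PW} for convex domains. For every ball $\omega'\Subset\Omega$ there are $C>0$ and $\theta\in(0,1)$, depending only on $\Omega,\omega',T,a_0$, such that
\begin{equation}\label{interp}
\|\varphi(t)\|\le e^{C(1+\frac1{t'-t})}\|\chi_{\omega'}\varphi(t)\|^\theta\,\|\varphi(t')\|^{1-\theta},\qquad0\le t<t'\le T.
\end{equation}

The proof rests on three lemmas. The first involves the seminorm
\[
\|z\|_*=\Big(\sum_{k\ge1}k^{-4}\ip{\chi_\omega z}{e_k}^2\Big)^{1/2}\le\|\chi_\omega z\|.
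\]

\begin{lemma}\label{L1}
There is $\kappa=\kappa(\Omega,\omega,T,a_0)$ with the following property. Let $R\ge1$ and $b\in(0,T)$, and let $\varphi$ be an adjoint state with $\cN\le R^2$ on $[0,b]$. Then
\[
\|\varphi(t)\|_*\ge e^{-\kappa R}\|\varphi(t)\|\qquad\text{for }0\le t\le b-1/R.
\]
\end{lemma}

\begin{proof}
Take $\zeta\in C_c^\infty(\omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on a ball $\omega'$. Put $\psi=\varphi(t)/\|\varphi(t)\|$. By \eqref{freq}, $\|\varphi(t+1/R)\|\le e^{R+a_0}\|\varphi(t)\|$. Hence \eqref{interp} with $t'=t+1/R$ gives
\[
\ip{\chi_\omega\psi}{\zeta\psi}\ge\|\chi_{\omega'}\psi\|^2\ge e^{-C_1R}.
\]
Let $\Pi_n$ be the orthogonal projection onto the span of $e_1,\dots,e_n$. Since $\zeta\psi\in H_0^1(\Omega)$ and $\|\nabla(\zeta\psi)\|\le CR$, Weyl's law gives $\|(I-\Pi_n)\zeta\psi\|\le C_2Rn^{-1/N}$. Therefore
\[
e^{-C_1R}\le\|\Pi_n\chi_\omega\psi\|+C_2Rn^{-1/N}\le n^2\|\psi\|_*+C_2Rn^{-1/N}.
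\]
The choice $n=\lceil(2C_2Re^{C_1R})^N\rceil$ proves the lemma.
\end{proof}

\begin{lemma}\label{L2}
For any actuator, any constraint and any $\tau\in[0,T]$, the set
\[
\cA(\tau)=\Big\{\int_\tau^TS(T,t)\chi_\omega F(t)u(t)\,dt\Bigm| u\in\cU_K\Big\}
\]
is convex and compact in $L^2(\Omega)$, and
\begin{equation}\label{supp}
\sup_{z\in\cA(\tau)}\ip{z}{\eta}=\int_\tau^Th\big(t,F(t)^*\chi_\omega S(T,t)^*\eta\big)\,dt,\qquad\eta\in L^2(\Omega).
\end{equation}
If $Q$ is closed and \eqref{feas} holds, then $\tau^*<T$ and an optimal control exists.
\end{lemma}

\begin{proof}
The set $\cU_K$ is nonempty, convex, closed and bounded in $L^2(0,T;V)$, so it is weakly compact. The integral defining $\cA(\tau)$ is a compact operator on $L^2(0,T;V)$. Indeed, its part over $(\tau,T-r)$ factors through the compact operator $S(T,T-r)$, and the remaining part has norm $O(r^{1/2})$. Hence $\cA(\tau)$ is convex and compact.

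The inequality $\le$ in \eqref{supp} is clear. For the converse, let $u(t)$ be the first of the points $k_n(t)$ that lies in the cap $K(t,F(t)^*\chi_\omega S(T,t)^*\eta,\gamma)$. This control is measurable, and we let $\gamma\to0$.

Finally, $\|y(T;\tau,u)-y(T;\tau^*,u)\|\le C|\tau-\tau^*|$ uniformly in $u\in\cU_K$. So the compact set $S(T,0)y_0+\cA(\tau^*)$ has distance zero from the closed set $Q$, and the two sets meet. Since $\cA(T)=\{0\}$, \eqref{feas} excludes $\tau^*=T$.
\end{proof}

The next lemma says that a control which is not bang-bang can absorb any small change of the state. Step 2 of its proof is a variant, based on the frequency, of the telescoping method of \cite{PW}. As in \cite[Proposition 2.2]{WZ}, the time intervals are chosen by the measure that they share with a given set, and any exponent below $2$ is allowed.

\begin{lemma}\label{L3}
Let $(F,K)$ be normal, $u\in\cU_K$ and $s\in[0,T)$. Suppose that $u(t)\notin\ext K(t)$ on a subset of $(s,T)$ of positive measure. Then there is $c>0$ such that, for every $z\in L^2(\Omega)$ with $\|z\|\le c$, some $\tilde u\in\cU_K$ satisfies
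\[
\int_s^TS(T,t)\chi_\omega F(t)\big(\tilde u(t)-u(t)\big)\,dt=S(T,s)z .
\]
\end{lemma}

\begin{proof}
We may take $u$ Borel, with $u(t)\in K(t)$ for all $t$. The function
\[
p(t,\xi)=h(t,\xi)-\ip{u(t)}{\xi}
\]
is nonnegative and positively homogeneous in $\xi$.

\medskip
{\bf Step 1}. We bound $p$ from below when the cap is narrow.

For an index $i$ and a rational $\delta>0$, let $E_{i,\delta}$ be the set of $t\in(s,T)$ for which some $w\in V$ satisfies $u(t)\pm w\in K(t)$ and $\ip{w}{v_i}\ge\delta$. This set is the projection of a Borel subset of $(s,T)\times V$, so it is Lebesgue measurable. The union of these sets consists exactly of the times in $(s,T)$ at which $u(t)$ is not extreme. Fix $i$ and $\delta$ such that $E=E_{i,\delta}$ has positive measure.

Let $t\in E$, with $w$ as above. Since $\ip{u(t)\pm w}{\xi}\le h(t,\xi)$, we have $|\ip{w}{\xi}|\le p(t,\xi)$. Thus $\ip{u(t)\pm w}{\xi}\ge h(t,\xi)-2p(t,\xi)$. If $p(t,\xi)<\gamma/2$, both points $u(t)\pm w$ belong to $K(t,\xi,\gamma)$, and so $W_i(t,\xi,\gamma)\ge2\delta$. Consequently,
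\begin{equation}\label{gap}
t\in E\ \text{ and }\ W_i(t,\xi,\gamma)\le\delta\quad\Longrightarrow\quad p(t,\xi)\ge\gamma/2 .
\end{equation}

\medskip
{\bf Step 2}. We find $c>0$ such that every adjoint state satisfies
\begin{equation}\label{obs}
\int_s^Tp\big(t,F(t)^*\chi_\omega\varphi(t)\big)\,dt\ge c\,\|\varphi(s)\| .
\end{equation}

Decreasing $\alpha$, we may suppose that $2-\alpha>\beta$. Put $R_j=2^j$. Choose $j_0\ge1$ so large that \eqref{normal} holds for our $i,\delta$ and all integers $R\ge R_{j_0}$, and that $\sum_{j\ge j_0}3R_j^{-\alpha}<|E|$. Choose $s=t_{j_0}<t_{j_0+1}<\cdots$ with
\[
|E\cap(t_j,t_{j+1})|=3R_j^{-\alpha}.
\]
Then $\sup_jt_j<T$. These choices do not depend on $\varphi$.

Let $\|\varphi(s)\|=1$. The frequency is bounded on $[0,\sup_jt_j]$. So there is a least $j\ge j_0$ such that $\cN\le R_j^2$ on $[0,t_{j+1}]$. From $E\cap(t_j,t_{j+1})$, remove the interval $(t_j,t_j+R_j^{-\alpha})$ and the set in \eqref{normal} for $R=R_j$ and $b=t_{j+1}$. The remaining set $E'$ has measure at least $R_j^{-\alpha}$. By \eqref{gap}, the left side of \eqref{obs} is at least
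\begin{equation}\label{low}
\tfrac12R_j^{-\alpha}e^{-R_j^\beta}\inf_{t\in E'}\|\varphi(t)\| .
\end{equation}

If $j=j_0$, we use $\|\varphi(t)\|\ge e^{-a_0T}$ for $t\ge s$, which follows from \eqref{freq}. If $j>j_0$, the minimality of $j$ gives a point of $[0,t_j]$ at which $\cN>R_j^2/4$. By \eqref{freq}, $\cN\ge R_j^2/4-a_0^2T$ on $[t_j,T)$. As $\cN\ge0$ everywhere, it follows that
\[
\log\|\varphi(t)\|\ge\tfrac14R_j^{2-\alpha}-a_0^2T-a_0T,\qquad t\in E'.
\]
Since $2-\alpha>\beta$, the quantity \eqref{low} has a positive lower bound that is independent of $j$ and $\varphi$. This proves \eqref{obs}.

\medskip
{\bf Step 3}. We conclude by separation.

Consider the compact convex set $\cA(s)-\int_s^TS(T,t)\chi_\omega F(t)u(t)\,dt$. By \eqref{supp}, its support function at $\eta$ is the left side of \eqref{obs} for $\varphi=S(T,\cdot)^*\eta$. If $\|z\|\le c$, this is at least $\ip{z}{\varphi(s)}=\ip{S(T,s)z}{\eta}$ for every $\eta$. Hence the set contains $S(T,s)z$.
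\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
There are three steps. The first is the delay argument of \cite{MS,Wang08}.

\medskip
{\bf Step 1}. We prove (i).

Existence and $\tau^*<T$ are given by Lemma \ref{L2}. Suppose that an optimal control $u^*$ violates \eqref{bb}. Then Lemma \ref{L3} applies to $u^*$ and some $s\in(\tau^*,T)$, and it provides a constant $c$. Take $\tau\in(\tau^*,s)$ so close to $\tau^*$ that
\[
z=\int_{\tau^*}^\tau S(s,t)\chi_\omega F(t)u^*(t)\,dt
\]
has norm at most $c$. Let $\tilde u$ be the corresponding control, and set $\hat u=u^*$ on $(0,s)$ and $\hat u=\tilde u$ on $(s,T)$. Then $\hat u\in\cU_K$ and
\[
y(T;\tau,\hat u)=y(T;\tau^*,u^*)-S(T,s)z+S(T,s)z\in Q .
\]
This contradicts the definition of $\tau^*$, so \eqref{bb} holds.

If $Q$ is convex, the mean of two optimal controls is optimal. Its values are extreme points, so the two controls agree a.e. on $(\tau^*,T)$.

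\medskip
{\bf Step 2}. Normality passes from $K$ to $MK$.

Where $M(t)=0$, all widths vanish. Where $M=M(t)>0$, the width for the constraint $MK$ is $MW_i(t,\xi,\gamma/M)$. If $M\ge1$, this is at most $MW_i(t,\xi,\gamma)$. If $M<1$, let $u_0$ maximize $\ip{\cdot}{\xi}$ on the weakly compact set $K(t)$. Then
\[
MK(t,\xi,\gamma/M)+(1-M)u_0\subset K(t,\xi,\gamma),
\]
so the width is at most $W_i(t,\xi,\gamma)$. It remains to apply \eqref{normal} with $\delta/\max\{1,\sup M\}$ in place of $\delta$.

\medskip
{\bf Step 3}. The pair $(I,\bar B(0,1))$ is normal.

If $\xi\neq0$ and $u\in K(t,\xi,\gamma)$, then $\|u-\xi/\|\xi\|\|^2\le2\gamma/\|\xi\|$. For $\varphi$ as in \eqref{normal}, Lemma \ref{L1} gives $\|\xi_\varphi(t)\|\ge e^{-\kappa R}$ when $t\le b-1/R$. At these times,
\[
W_i\big(t,\xi_\varphi(t),e^{-R^{3/2}}\big)^2\le8e^{\kappa R-R^{3/2}} .
\]
The right side tends to zero, so \eqref{normal} holds with $\alpha=1$ and $\beta=3/2$.
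\end{proof}

\begin{remark}\label{rem}
(a) Let $(F,\bar B(0,1))$ be normal, and let $E\subset(0,T)$ be a Borel set of positive measure. Apply Lemma \ref{L3} to the constraint $\chi_E(t)\bar B(0,1)$, with $u=0$ and $s=0$. By linearity, \eqref{sys} with $\tau=0$ is null controllable by bounded controls supported in $E$. Theorem \ref{T2}(i) provides such actuators with $V=\R$ in every dimension.

(b) Let $V=L^2(\omega)$, let $F$ be extension by zero, and let $K(t)=\{u\mid |u(x)|\le M(x,t)\text{ a.e.}\}$, with $M\ge0$ bounded and Borel. This pair is normal. Indeed, \cite[Theorem 2.1]{WZ} states that for every $\mu>0$ there is $C_\mu$ such that
\[
\|\varphi(t)\|\le C_\mu e^{C_\mu\Theta^{3/2}}\|\chi_D\varphi(t)\|,\qquad
\Theta=1+\frac1{t'-t}+2a_0(t'-t)+2\log\frac{\|\varphi(t')\|}{\|\varphi(t)\|},
\]
for $t<t'$ and all $D\subset\Omega$ with $|D|\ge\mu$. For $\varphi$ as in \eqref{normal} and $t'=t+1/R\le b$, we have $\Theta\le CR$. So for large $R$ the function $\psi=\varphi(t)/\|\varphi(t)\|$ satisfies $|\psi|>e^{-R^{5/3}}$ outside a set of measure less than $\mu$. Two points $u,u'$ of the cap of depth $\gamma=e^{-R^{7/4}}$ satisfy $\int_\omega|\psi||u-u'|\,dx\le2\gamma$. Therefore
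\[
\|u-u'\|^2\le4\mu(\sup M)^2+4(\sup M)e^{R^{5/3}-R^{7/4}} .
\]
As $\mu$ is arbitrary, \eqref{normal} holds with $\alpha=1$ and $\beta=7/4$. This remark is not used below.
\end{remark}

\section{Proof of Theorem \ref{T2}}

We first check the regularity of $G_\sigma$. The random variable
\[
Z=\sum_{i,k,m}2^{-i}k^{-2}e^{-|m|^{1/\sigma}/2}|g_{ikm}|
\]
has finite mean. Also, $x^je^{-x^{1/\sigma}/2}\le(2\sigma)^{\sigma j}(j!)^\sigma$ for $x\ge0$. On the event $Z<\infty$, we may therefore differentiate \eqref{G} term by term in operator norm, and
\[
\sup_t\|G_\sigma^{(j)}(t)\|\le\sqrt2\,Z\,(2\pi/T)^j(2\sigma)^{\sigma j}(j!)^\sigma .
\]
Thus $G_\sigma$ is almost surely Gevrey of order $\sigma$, and $F=F_0+\rho G_\sigma$ is almost surely bounded.

Three further lemmas are needed. The first says that wide caps are rare, whatever the shape of $K(t)$.

\begin{lemma}\label{L4}
For all $t$, $i$, $\xi\in V$ and $\gamma,\delta>0$,
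\[
\big|\{r\in\R\mid W_i(t,\xi+rv_i,\gamma)>\delta\}\big|\le16M_0\gamma/\delta^2 .
\]
\end{lemma}

\begin{proof}
The function $f(r)=h(t,\xi+rv_i)$ is convex and $M_0$-Lipschitz. So $f''$ is a positive measure of mass at most $2M_0$. Put $d=4\gamma/\delta$. The second difference
\[
f(r+d)+f(r-d)-2f(r)=\int_\R(d-|r-x|)_+\,f''(dx)
\]
is nonnegative, and its integral in $r$ is at most $2M_0d^2$.

Suppose that $W_i(t,\xi+rv_i,\gamma)>\delta$. Choose $u,u'$ in the corresponding cap with $\ip{u-u'}{v_i}>\delta$. Then
\[
f(r+d)\ge f(r)-\gamma+d\ip{u}{v_i},\qquad f(r-d)\ge f(r)-\gamma-d\ip{u'}{v_i}.
\]
So the second difference at $r$ is at least $d\delta-2\gamma=2\gamma$. Chebyshev's inequality finishes the proof.
\end{proof}

The second lemma treats a whole family of curves at once. It combines a finite net with a small-ball estimate, a device familiar from generic embedding theorems such as \cite{HK}.

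\begin{lemma}\label{L5}
Let $F=F_0+\rho G_\sigma$, and fix $i$ and $\delta>0$. There is a deterministic number $\Lambda_0$ with the following property. Let $\Lambda\ge\Lambda_0$, let $n\ge1$ be an integer, and let $I\subset[0,T)$ be an interval. Let $\cF$ be a deterministic family of continuous curves $\psi:I\to L^2(\Omega)$ such that

{\rm(a)} $\|\psi(t)\|_*\ge e^{-\Lambda/8}$ for all $\psi\in\cF$ and $t\in I$;

{\rm(b)} $\cF$ contains an $e^{-2\Lambda}$-net, for the uniform norm, with at most $e^{n\Lambda}$ elements.

\noindent Then, outside an event of probability at most $e^{-\Lambda}$, the inequality $2M_0\sup_t\|F(t)\|\le e^\Lambda$ implies
\begin{equation}\label{rand}
\big|\{t\in I\mid W_i(t,F(t)^*\chi_\omega\psi(t),e^{-\Lambda})>\delta\}\big|\le C_0\,n\Lambda^{-\sigma}\quad\text{for all }\psi\in\cF,
\end{equation}
where $C_0=5\cdot8^\sigma T$.
\end{lemma}

\begin{proof}
Put $\gamma=e^{-\Lambda}$, $L=\lfloor(\Lambda/8)^\sigma\rfloor$, $J=2L+1$ and $q=4n$. Note that $J\ge(\Lambda/8)^\sigma$. For $\psi\in\cF$, define the random set
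\[
D_\psi=\{t\in I\mid W_i(t,F(t)^*\chi_\omega\psi(t),2\gamma)>\delta\}.
\]

\medskip
{\bf Step 1}. We treat one curve and finitely many times.

Let $t_1,\dots,t_q$ be distinct points of $I$ on a grid $s+(T/J)\mathbb Z$. Condition on all the variables $g_{i'km}$ with $i'\ne i$. Then
\[
F(t_l)^*\chi_\omega\psi(t_l)=\xi_l+\rho2^{-i}Y_l\,v_i ,
\]
where the vectors $\xi_l$ are fixed and
\[
Y_l=\sum_{k,m}k^{-2}e^{-|m|^{1/\sigma}}g_{ikm}\,w_m(t_l)\,\ip{\chi_\omega\psi(t_l)}{e_k}.
\]
The vector $(Y_l)$ is Gaussian and independent of the conditioning. On the grid,
\[
\sum_{|m|\le L}w_m(t_l)w_m(t_{l'})=\sum_{|m|\le L}\cos\frac{2\pi m(t_l-t_{l'})}{T}
=\begin{cases}J,&l=l',\\0,&l\ne l'.\end{cases}
\]
Keeping only the terms with $|m|\le L$ and using (a), we obtain, for real $c_l$,
\begin{align*}
\mathbb E\Big(\sum_lc_lY_l\Big)^2
&\ge e^{-\Lambda/4}\sum_kk^{-4}\sum_{|m|\le L}\Big(\sum_lc_lw_m(t_l)\ip{\chi_\omega\psi(t_l)}{e_k}\Big)^2\\
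&=Je^{-\Lambda/4}\sum_lc_l^2\|\psi(t_l)\|_*^2\ge e^{-\Lambda/2}\sum_lc_l^2 .
\end{align*}
Hence the density of $(\rho2^{-i}Y_l)_l$ on $\R^q$ is at most $(2^i\rho^{-1}e^{\Lambda/4})^q$. By Lemma \ref{L4}, the condition $t_l\in D_\psi$ confines the $l$-th coordinate to a set of measure at most $32M_0\gamma/\delta^2$. Therefore
\begin{equation}\label{smallball}
\mathbb P(t_1,\dots,t_q\in D_\psi)\le\big(C_1e^{-3\Lambda/4}\big)^q,\qquad C_1=\frac{2^{i+5}M_0}{\rho\,\delta^2}.
\end{equation}

\medskip
{\bf Step 2}. We pass from grids to measure.

For $s\in[0,T/J)$, let $\nu(s)\le J$ be the number of points of $s+(T/J)\mathbb Z$ in $D_\psi$. Then
\[
|D_\psi|=\int_0^{T/J}\nu(s)\,ds\le\frac{qT}{J}+J\,|\{s\mid\nu(s)\ge q\}| .
\]
So $|D_\psi|>(q+1)T/J$ implies $|\{\nu\ge q\}|>T/J^2$. For each $s$, there are at most $J^q$ choices of $q$ grid points in $I$. By \eqref{smallball}, Fubini's theorem and Markov's inequality,
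\[
\mathbb P\big(|D_\psi|>(q+1)T/J\big)\le J^{q+1}\big(C_1e^{-3\Lambda/4}\big)^q\le e^{-q\Lambda/2}=e^{-2n\Lambda}.
\]
The last inequality holds once $C_1J^2\le e^{\Lambda/4}$, and this determines $\Lambda_0$.

\medskip
{\bf Step 3}. We pass from the net to the whole family.

Outside an event of probability at most $e^{n\Lambda}e^{-2n\Lambda}\le e^{-\Lambda}$, every element $\psi'$ of the net satisfies $|D_{\psi'}|\le5nT/J\le C_0n\Lambda^{-\sigma}$. Given $\psi\in\cF$, choose such a $\psi'$ within distance $e^{-2\Lambda}$. The vectors $\xi=F(t)^*\chi_\omega\psi(t)$ and $\xi'=F(t)^*\chi_\omega\psi'(t)$ satisfy $2M_0\|\xi-\xi'\|\le\gamma$. Thus $K(t,\xi,\gamma)\subset K(t,\xi',2\gamma)$, and the set in \eqref{rand} is contained in $D_{\psi'}$.
\end{proof}

The third lemma is deterministic. Let $H_R$ be the span of the $e_k$ with $\lambda_k\le R^2$. For large $R$, its dimension is comparable to $R^N$.

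\begin{lemma}\label{L6}
Let $a=0$, $\dim V<\infty$, $K(t)=\bar B(0,1)$ and $1\le\sigma\le N/2$. Let $F$ be Gevrey of order $\sigma$. Suppose that for some $C_2>0$ and all large integers $R$,
\begin{equation}\label{rich}
\int_0^T\|F(t)^*\chi_\omega e^{(T-t)\Delta}\eta\|\,dt\ge e^{-C_2R^{N/\sigma}}\|\eta\|,\qquad\eta\in H_R .
\end{equation}
Then for every $y_0$ there is a one-point target which satisfies \eqref{feas} and has an optimal control with $\|u^*(t)\|\le1/2$ a.e.
\end{lemma}

\begin{proof}
Put $\Phi(t)=F(t)^*\chi_\omega e^{(T+1-t)\Delta}$. We have $\|\partial_t^je^{(T+1-t)\Delta}\|\le j!$ on $[0,T]$. So Leibniz's rule gives $\|\Phi^{(j)}(t)\|\le A^{j+1}(j!)^\sigma$ for some $A$. For $0\le s\le s'\le T$, define the seminorm
\[
P_{s,s'}(\eta)=\int_s^{s'}\|\Phi(t)\eta\|\,dt .
\]
Let $\nu(s,s';\Lambda)$ be the least codimension of a closed subspace of $L^2(\Omega)$ on which $P_{s,s'}(\eta)\le e^{-\Lambda}\|\eta\|$, and let
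\[
D(s,s')=\limsup_{\Lambda\to\infty}\Lambda^{-\sigma}\nu(s,s';\Lambda).
\]
A bounded shift of $\Lambda$ does not change this limit. Hence
\begin{equation}\label{mono}
P_{s,s'}\le CP_{r,r'}\ \text{ for some }C\quad\Longrightarrow\quad D(s,s')\le D(r,r').
\end{equation}
By intersecting subspaces, we also get $D(s,s'')\le D(s,s')+D(s',s'')$ for $s\le s'\le s''$.

\medskip
{\bf Step 1}. The function $\tau\mapsto D(\tau,T)$ is finite, nonincreasing and continuous.

Let $\theta\in(0,1)$, and suppose that $A(s'-s)\le e^{-1/\theta}$. Put $j=\lceil\theta\Lambda\rceil$, and divide $[s,s']$ into $l=\lceil j^{\sigma-1}\rceil$ equal intervals. Require $\Phi(\cdot)\eta$ and its derivatives of order less than $j$ to vanish at the left end of each interval. These are at most $2j^\sigma\dim V$ continuous linear conditions on $\eta$. Under them, Taylor's formula gives
\[
\|\Phi(t)\eta\|\le A^{j+1}(j!)^{\sigma-1}\Big(\frac{s'-s}{l}\Big)^j\|\eta\|\le A\big(A(s'-s)\big)^j\|\eta\|,\qquad t\in[s,s'].
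\]
So $P_{s,s'}(\eta)\le e^{-\Lambda}\|\eta\|$, and thus $D(s,s')\le2\theta^\sigma\dim V$. In other words, $D(s,s')\to0$ uniformly as $s'-s\to0$. Together with
\[
D(\tau',T)\le D(\tau,T)\le D(\tau,\tau')+D(\tau',T),\qquad\tau\le\tau',
\]
and $D(T,T)=0$, this proves the claim.

\medskip
{\bf Step 2}. We have $D(0,T)>0$.

Apply \eqref{rich} to $e^{\Delta}\eta$, and recall that $N/\sigma\ge2$. With $\Lambda=(C_2+2)R^{N/\sigma}$, we get $P_{0,T}(\eta)>e^{-\Lambda}\|\eta\|$ for all nonzero $\eta\in H_R$. Hence $\nu(0,T;\Lambda)\ge\dim H_R\ge c\Lambda^\sigma$ for all large integers $R$, with $c>0$ independent of $R$.

\medskip
{\bf Step 3}. We construct the target.

Let $\tau_0$ be the largest $\tau$ with $D(\tau,T)=D(0,T)$. By Steps 1 and 2, $\tau_0<T$, and $D(\tau,T)<D(\tau_0,T)$ for all $\tau>\tau_0$. By \eqref{supp}, $P_{\tau,T}(\eta)$ is the support function of $\cA(\tau)$ at $e^\Delta\eta$. So \eqref{mono} shows that
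\begin{equation}\label{noinc}
\cA(\tau_0)\not\subset C\cA(\tau)\qquad\text{for all }C>0\text{ and }\tau>\tau_0 .
\end{equation}

On the Banach space $X=L^\infty(\tau_0,T;V)$, define $\Gamma u=\int_{\tau_0}^Te^{(T-t)\Delta}\chi_\omega F(t)u(t)\,dt$. Take times $\tau_l\in(\tau_0,T)$ decreasing to $\tau_0$, and put
\[
X_l=\{u\in X\mid\Gamma u\in l\,\cA(\tau_l)\},\qquad l\ge1 .
\]
Each $X_l$ is closed, convex and symmetric. If it had an interior point, it would contain a ball about the origin, contrary to \eqref{noinc}. By Baire's theorem, some $u\in X$ belongs to no $X_l$. Clearly $u\neq0$. Let $u^*=u/(2\|u\|_X)$, extended by zero to $(0,T)$.

If $\Gamma u^*\in\cA(\tau)$ for some $\tau\in(\tau_0,T]$, then $\Gamma u\in l\cA(\tau_l)$ for large $l$, which is excluded. In particular $\Gamma u^*\neq0$. Therefore $Q=\{e^{T\Delta}y_0+\Gamma u^*\}$ satisfies \eqref{feas}, its optimal time is $\tau_0$, and $u^*$ is optimal.
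\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Steps 1 and 2 prove (i), and Step 3 proves (ii). We shall use the elementary inequality
\begin{equation}\label{unit}
\Big\|\frac{z}{\|z\|}-\frac{z'}{\|z'\|}\Big\|\le\frac{2\|z-z'\|}{\|z\|}.
\end{equation}

\medskip
{\bf Step 1}. We construct nets of adjoint states on short intervals.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $S(t+\ell,t)$. By the trace formula \cite[Chapter V]{Temam}, the logarithmic derivative of the volume spanned by $k$ independent solutions of the uncontrolled equation is
\[
-\sum_{j\le k}\big(\|\nabla\phi_j\|^2+\ip{a\phi_j}{\phi_j}\big)\le ka_0-\sum_{j\le k}\lambda_j .
\]
Here $(\phi_j)$ is an orthonormal basis of their span at the current time. Since $s_k^k\le s_1\cdots s_k$, Weyl's law gives
\begin{equation}\label{sing}
s_k\le\exp\big(a_0T-c\,\ell\,k^{2/N}\big),\qquad c=c(\Omega)>0 .
\end{equation}

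Now let $\sigma>N/2$. We can fix $\beta\in(1,2)$ with
\begin{equation}\label{beta}
(\sigma+1)\beta>N+2 .
\end{equation}
For a large integer $R$, put $\Lambda=R^\beta$ and $\ell=R^{\beta-2}$. Then $\ell R^2=\Lambda$ and $\ell\ge1/R$. For each $l\ge1$ with $(l+1)\ell<T$, put $I_l=[(l-1)\ell,l\ell]$. Let $\cF_l$ consist of the curves $\varphi/\|\varphi\|$ on $I_l$, where $\varphi$ runs over the adjoint states with $\cN\le R^2$ on $[0,(l+1)\ell]$. By Lemma \ref{L1}, $\cF_l$ satisfies condition (a) of Lemma \ref{L5} for large $R$.

To check (b), normalize these states by $\|\varphi((l+1)\ell)\|=1$. By \eqref{freq},
\[
\|\varphi(t)\|\ge e^{-2\ell(R^2+a_0)}\ge e^{-3\Lambda},\qquad t\in I_l .
\]
The vector $\varphi(l\ell)$ lies in the image of the unit ball under $S((l+1)\ell,l\ell)^*$. Put $r=e^{-6\Lambda}$ and $k=\lceil(7R^2/c)^{N/2}\rceil$. By \eqref{sing}, $s_{k+1}\le r$ for large $R$. So this image lies within distance $r$ of a $k$-dimensional ball of radius $e^{a_0T}$. It is therefore covered by at most $(3e^{a_0T}/r)^k\le e^{7k\Lambda}$ balls of radius $2r$.

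Two of our states whose values at $l\ell$ lie in the same ball differ by at most $4e^{a_0T}r$ on $I_l$. By \eqref{unit}, the corresponding curves differ by at most $8e^{a_0T}e^{-3\Lambda}\le e^{-2\Lambda}$. Selecting one state for each ball that is met, we obtain (b) with $n=7k\le CR^N$. All these bounds are uniform in $l$.

\medskip
{\bf Step 2}. The pair $(F,K)$ is almost surely normal when $\sigma>N/2$.

Fix $i$ and a rational $\delta>0$. For each $R$, there are at most $TR^{2-\beta}$ intervals $I_l$, and $\sum_RR^{2-\beta}e^{-R^\beta}<\infty$. Also $F$ is almost surely bounded. By Lemma \ref{L5} and the Borel--Cantelli lemma, almost surely \eqref{rand} holds for all large $R$ and all the families $\cF_l$.

Let $b\in(0,T)$, and let $\varphi$ be an adjoint state with $\cN\le R^2$ on $[0,b]$. The intervals $I_l$ with $(l+1)\ell\le b$ cover $(0,b)$ up to a set of length at most $2\ell$. On each of them, $\varphi/\|\varphi\|$ belongs to $\cF_l$. Hence the left side of \eqref{normal} is at most
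\[
2R^{\beta-2}+CR^{2-\beta}R^{N}R^{-\sigma\beta}=2R^{\beta-2}+CR^{N+2-(\sigma+1)\beta}.
\]
By \eqref{beta}, this is at most $R^{-\alpha}$ for large $R$, with some $\alpha>0$ depending only on $N,\sigma,\beta$. There are countably many pairs $(i,\delta)$, so $(F,K)$ is almost surely normal. The rest of (i) follows from Theorem \ref{T1}.

\medskip
{\bf Step 3}. We prove (ii).

When $K(t)=\bar B(0,1)$ and $\|\xi\|<\gamma/2$, the cap $K(t,\xi,\gamma)$ is the whole ball. Thus
\begin{equation}\label{ball}
W_1(t,\xi,\gamma)\le1\quad\Longrightarrow\quad\|\xi\|\ge\gamma/2 .
\end{equation}
Put $\Lambda=A_1R^{N/\sigma}$ and $n=4\dim H_R$. By Weyl's law, we can fix $A_1\ge T$ so large that $C_0n\Lambda^{-\sigma}\le T/4$ for all $R\ge1$. Let $\cF$ consist of the curves $\varphi/\|\varphi\|$ on $I=[0,T/2]$, where $\varphi(t)=e^{(T-t)\Delta}\eta$ and $\eta$ is a unit vector of $H_R$.

These states satisfy $\cN\le R^2$. Since $N/\sigma\ge2$, they also satisfy $\|\varphi(t)\|\ge e^{-TR^2}\ge e^{-\Lambda}$. For large $R$, condition (a) of Lemma \ref{L5} follows from Lemma \ref{L1} with $b=3T/4$. The unit sphere of $H_R$ has a $\frac12e^{-3\Lambda}$-net with at most $(1+4e^{3\Lambda})^{\dim H_R}\le e^{n\Lambda}$ points. So condition (b) follows from \eqref{unit}.

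Apply Lemma \ref{L5} with $i=1$ and $\delta=1$, and then the Borel--Cantelli lemma and \eqref{ball}. Almost surely, for all large $R$, each of these states satisfies $\|\xi_\varphi(t)\|\ge e^{-\Lambda}/2$ on a set of measure at least $T/4$. Hence
\[
\int_0^T\|F(t)^*\chi_\omega e^{(T-t)\Delta}\eta\|\,dt\ge\frac T8\,e^{-2\Lambda}\|\eta\|,\qquad\eta\in H_R .
\]
This gives \eqref{rich}. As $F$ is almost surely Gevrey of order $\sigma$, Lemma \ref{L6} yields the first assertion of (ii).

Finally, suppose that some actuator of Gevrey order $\sigma$ formed a normal pair with $K$. Use \eqref{normal} with $i=1$, $\delta=1$ and $b=T/2$, together with \eqref{ball}. For large $R$, the integral in \eqref{rich} would be at least $\frac T8e^{-R^\beta-TR^2}\|\eta\|$ on $H_R$. Since $\beta<2\le N/\sigma$, \eqref{rich} would hold. Lemma \ref{L6} would then contradict Theorem \ref{T1}(i).
\end{proof}

\end{document}
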